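# Acceleration by Convex Combination of Stochastic Optimizers

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Lockett and Miikkulainen observed that stochastic optimizers form a convex set and suggested that a blend of two known optimizers may outperform both. This paper proves that blending can produce Nesterov acceleration on every smooth, strongly convex objective. In dimension $d$ with condition number $\kappa$, a single run of simulated annealing with isotropic mutation needs $\Omega(d\kappa)$ expected evaluations to halve its error in the worst case. This holds for every adaptive schedule, provided that $d$ is at least a constant times $\log 2\kappa$. A fixed convex combination of simulated annealing with a two-member differential mutation operator needs only $O(d\sqrt\kappa)$. The same operator accelerates a (1+1) evolution strategy with mixed step lengths, which uses only comparisons. There a fixed weight gives $O(d\kappa^{2/3}\log 2\kappa)$, and a controlled weight gives $O(d\sqrt\kappa\log 2\kappa+\kappa^{3/4})$. With periodic restarts, the midpoint of this operator and gradient descent attains the optimal first-order rate. All upper bounds assume parameters tuned to known smoothness and convexity constants and, for the derivative-free methods, to a bound on the initial error.

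**Categories and Subject Descriptors:** G.1.6 [Numerical Analysis]: Optimization

**Keywords:** Evolutionary computation, optimizer space, convex combination, simulated annealing, evolution strategies, acceleration

## 1. INTRODUCTION AND MOTIVATION

In the framework of Lockett and Miikkulainen [15], any two optimizers are joined by a line segment. An optimizer on this segment tosses a coin at each step and lets one of the two endpoints continue their shared history. Those authors offered the midpoint of a gradient method and differential evolution as an example. On the evidence of preliminary experiments, they suggested that blends can improve performance. They did not determine how large the improvement can be, or whether it can hold across a standard problem class.

Partial answers exist. Mixtures of evolutionary operators are known to help on particular discrete problems [7, 12]. Gradient descent with independent random step sizes, which is a blend of gradient descents, is fully accelerated on separable strongly convex functions [1]. For evolution strategies on general smooth, strongly convex functions, the established cost of halving the error is of order $d\kappa$ [16], and the linear dependence on $\kappa$ already appears on quadratics [9]. Derivative-free methods with a square-root dependence have been built by inserting finite differences [18] or line searches [14] into Nesterov's recurrences. An accelerated form of random pursuit was proposed as a heuristic in [19].

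This paper shows that a coin toss between two elementary heuristics suffices. One is an unmodified local search. The other extrapolates along the difference between an offspring and its parent when the offspring is the fitter of the two. The expected numbers of steps needed to halve the error are as follows.

| Local optimizer | Alone, worst case | Blended |
|---|---|---|
| Gradient descent, constant step | $\Omega(\kappa)$ | $O(\sqrt\kappa)$ |
| Simulated annealing | $\Omega(d\kappa)$ | $O(d\sqrt\kappa)$ |
| (1+1)–ES, fixed blend weight | $\Omega(d\kappa)$ | $O(d\kappa^{2/3}\log 2\kappa)$ |
| (1+1)–ES, controlled blend weight | $\Omega(d\kappa)$ | $O(d\sqrt\kappa\log 2\kappa+\kappa^{3/4})$ |

The bounds $\Omega(d\kappa)$ concern runs without restarts and assume $d\ge C\log 2\kappa$. The upper bounds use tuned parameters.

The last three rows are the main contribution. They appear to be the first accelerated rates for accept-or-reject heuristics that estimate no gradient, perform no line search, and store only a constant number of points.

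Several ingredients are borrowed. The extrapolation is the pattern move of Hooke and Jeeves [8], a minimal case of differential mutation [20]. Its strict alternation with gradient steps is a close relative of monotone FISTA [4], and the invariant in Lemma 3.1 is the usual auxiliary sequence of accelerated methods [5, 17]. Acceleration with gradient steps at random times was established by Even et al. [6], using a continuous flow between the steps. Generic acceleration through approximately solved subproblems is due to Lin et al. [13]. What is new here is that selection alone can coordinate the extrapolation with a noisy local search whose duration and effective step size are both random.

## 2. THE OPTIMIZATION PROBLEM

The search domain is $\mathbb R^d$ with the Euclidean norm. Unless stated otherwise, the fitness function $f$ is convex and has an $L$-Lipschitz gradient. For the analysis, translate so that $f$ has a minimum at $0$ with $f(0)=0$. The optimizers use neither the location nor the value of this minimum.

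Fix $\varepsilon>0$ and a starting point $x_0$ with $f(x_0)\le2\varepsilon$. Assume that $\{f\le2\varepsilon\}$ lies in the ball of radius $R$ about $0$, and set

$$Q=LR^2/\varepsilon .$$

Since $f(x)\le L|x|^2/2$, necessarily $Q\ge4$. If $f$ is $\mu$-strongly convex and $\kappa=L/\mu$, one may take $R^2=4\varepsilon/\mu$, so that $Q=4\kappa$.

*Definition 1.* The *halving time* $H$ of an optimizer is the first time at which its population contains a point of fitness at most $\varepsilon$.

One standard inequality will be used repeatedly. Subtracting the convexity bound for $f(w)$ from the smoothness bound for $f(x)$, both expanded at $y$, gives

$$\langle\nabla f(y),x-w\rangle\ \ge\ f(x)-f(w)-\tfrac L2|y-x|^2. \tag{1}$$

## 3. BLENDED OPTIMIZERS

### 3.1 Convex Combination

A population is an ordered pair $(p,x)$, consisting of a *parent* and an *offspring*. Every run starts at $(x_0,x_0)$. An optimizer assigns a distribution for the next population to each history and fitness function. Convex combinations are formed as in [15], with a whole population treated as one point. Thus $(1-\alpha)\mathcal G+\alpha\mathcal D$ applies $\mathcal D$ with probability $\alpha$ and $\mathcal G$ otherwise, with a fresh coin at every step. A combination is *controlled* if $\alpha$ depends on the history.

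### 3.2 Local Optimizers

A *local optimizer* leaves $p$ unchanged and replaces $x$ by a random point $x'$ whose law depends only on $x$ and $f$. Three examples will be studied.

- *Gradient descent* sets $x'=x-\nabla f(x)/L$.
- *Simulated annealing* [11], written $\mathcal{SA}\langle\sigma,T\rangle$, draws $\xi\sim\mathcal N(0,\sigma^2I)$. It moves to $x+\xi$ with probability $\min\{1,e^{-(f(x+\xi)-f(x))/T}\}$ and otherwise stays at $x$.
- The *(1+1)–ES*, written $\mathcal{ES}\langle\rho\rangle$, draws $\xi$ uniformly from the sphere of radius $\rho$. It moves to $x+\xi$ if $f(x+\xi)\le f(x)$.

### 3.3 The Differential Operator

*Definition 2.* For $\beta\in[0,1]$, the *differential operator* $\mathcal D\langle\beta\rangle$ is the deterministic optimizer

$$(p,x)\mapsto\begin{cases}\bigl(x,\ x+\beta(x-p)\bigr)&\text{if } f(x)<f(p),\\ (p,x)&\text{otherwise.}\end{cases}$$

In the first case a new offspring is *born*.

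A step of $\mathcal D$, $\mathcal{SA}$ or $\mathcal{ES}$ costs at most one evaluation of $f$.

### 3.4 Notation and Conventions

Write $\beta=1-\tau$. For the current population, put

$$P=f(p),\qquad w=\beta p,\qquad U=|x-w|^2,\qquad g=|\nabla f(x)|,$$

and let $\Delta=x'-x$ denote a local step. Convexity gives $f(w)\le\beta P$. Initially $U\le\tau^2R^2$. The *drift* of a quantity is its expected change in one step, given the past. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

LEMMA 3.1. *A step of $\mathcal D\langle\beta\rangle$ leaves $U$ unchanged and lowers $P$ by exactly $(P-f(x))_+$.*

PROOF. Only a birth changes the population. The new parent is then $x$, and the new value of $x-\beta p$ is $x+\beta(x-p)-\beta x=x-\beta p$. □

In particular $P$ never increases. Before time $H$, one has $\varepsilon<P\le2\varepsilon$ and $f(x)>\varepsilon$.

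## 4. THE ENDPOINTS ARE SLOW

The differential operator never leaves the line through its population, so by itself it cannot optimize. This section bounds the other endpoint, allowing it much more freedom than the blends will use.

*Definition 3.* An *isotropic annealer* maintains one point $x$. At each step it chooses $\rho>0$ and $T\ge0$ by an arbitrary randomized rule, with full knowledge of $f$ and the past. It then draws $\xi$ uniformly from the sphere of radius $\rho$. It moves to $x+\xi$ if $f(x+\xi)-f(x)\le\Theta$, where $\Theta$ is $T$ times an independent standard exponential variable.

This definition includes $\mathcal{SA}$ with every cooling schedule, $\mathcal{ES}$ with every step-size rule, and all controlled combinations of the two.

THEOREM 4.1. *For $\kappa\ge1$ and $d\ge C\log2\kappa$, there are a quadratic with condition number $\kappa$ and a starting point with $f(x_0)=2\varepsilon$ on which every isotropic annealer has $\mathbb EH\ge c\,d\kappa$.*

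PROOF. Split the coordinates into a block $O$ of size $k=\lfloor d/2\rfloor\ge3$ and its complement $I$. Let

$$f(x)=\tfrac L2|x_I|^2+\mu S,\qquad S=\tfrac12|x_O|^2 .$$

Put $S_*=\varepsilon/\mu$ and $V(S)=\min\{1,S_*/S\}$. Start with $x_I=0$ and $S=2S_*$. Then $V=1/2$ initially and $V=1$ at time $H$. The drift of $V$ is nonpositive when $S\le S_*$, so assume $S>S_*$.

Fix $\rho$ and $T$. Let $\zeta$ be the component of $\xi$ along $x_O$, and condition on $|\zeta|$, $|\xi_O|$ and $|\xi_I|$. Put $h=|\xi_O|^2/2$ and $b=\sqrt{2S}\,|\zeta|$. The proposed value of $S$ is $S+h\pm b$ with a fair sign. The corresponding acceptance probabilities are

$$a_\pm=\mathbb P(\Theta-Z\ge u_\pm),\qquad u_\pm=\tfrac L2|\xi_I|^2+\mu(h\pm b),\qquad Z=L\langle x_I,\xi_I\rangle .$$

The variables $Z$ and $\Theta$ are independent. The first is zero or has a symmetric unimodal density, and the second is zero or has a decreasing density. For $u>0$, their densities at points of absolute value at least $u/2$ are therefore at most $1/u$ and $2/u$, respectively.

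The event $\Theta-Z\ge u$ forces $\Theta\ge u/2$ or $-Z\ge u/2$. Hence $a_--a_+\le3(u_+-u_-)/u_-$ when $u_->0$. Use this bound if $u_-\ge3u_+/4$, and the trivial bound $1$ otherwise, to obtain

$$0\le a_--a_+\le\frac{4(u_+-u_-)}{u_+}\le\frac{16\,b}{\kappa|\xi_I|^2}.$$

Let $D_\pm=V(S+h\pm b)-V(S)$. The conditional drift is $(a_-D_-+a_+D_+)/2$, which is nonpositive if $b\le h$.

Suppose instead that $b>h$ and $4\zeta^2\le|\xi_O|^2$. Then $b^2\le Sh$, and so

$$\frac1{S+h-b}+\frac1{S+h+b}\le\frac2S .$$

It follows that $0\le D_-\le-D_+\le2b/S$. The conditional drift is thus at most

$$\tfrac12(a_--a_+)D_-\le\frac{16\,b^2}{\kappa S|\xi_I|^2}=\frac{32\,\zeta^2}{\kappa|\xi_I|^2}.$$

Representing the direction of $\xi$ by a Gaussian vector shows that $\mathbb E[\zeta^2/|\xi_I|^2]=1/(|I|-2)$. The remaining event $4\zeta^2>|\xi_O|^2$ has probability at most $2e^{-k/8}$. This follows from the cap bound $\mathbb P(v_1>t)\le e^{-kt^2/2}$ for a uniform unit vector $v\in\mathbb R^k$ [3].

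The drift of $V$ is therefore at most

$$\gamma=\frac{32}{\kappa(k-2)}+2e^{-k/8}\le\frac C{d\kappa}.$$

Optional stopping gives $\mathbb EH\ge1/(2\gamma)$. □

## 5. GRADIENT METHODS

The effect of blending is easiest to see when the local step obeys the following inequality. In this section $f$ may be any convex function with a minimum, and it may take the value $+\infty$.

*Definition 4.* A local optimizer is *$\eta$-proximal* on $f$ if, for all $x$ and all $v$ with $f(v)<\infty$,

$$\mathbb E|x'-v|^2+2\eta\,\mathbb Ef(x')\le|x-v|^2+2\eta f(v).$$

Gradient descent, projected gradient descent and the proximal gradient method satisfy this inequality with $\eta=1/L$ [5, Lemma 2.3].

THEOREM 5.1. *Let $\mathcal G$ be $\eta$-proximal on $f$, and put $Q=R^2/(\eta\varepsilon)$. For $4/Q\le\alpha<1$ and $\tau=2/\sqrt{\alpha Q}$, the blend $(1-\alpha)\mathcal G+\alpha\mathcal D\langle1-\tau\rangle$ satisfies*

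$$\mathbb EH\le\frac2{1-\alpha}\sqrt{\frac Q\alpha}.$$

PROOF. Let $B=\min\{P,f(x)\}$ and

$$\Phi=\frac U{2\eta}+\frac{1-\alpha}\alpha P+B .$$

Under $\mathcal G$, the first term has drift at most $\beta P-\mathbb Ef(x')$, and the new value of $B$ is at most $f(x')$. So $\Phi$ has drift at most $P-B-\tau P$. Under $\mathcal D$, Lemma 3.1 shows that $\Phi$ falls by at least $\frac{1-\alpha}\alpha(P-B)$.

The terms in $P-B$ cancel in the blend. The drift before time $H$ is therefore at most $-(1-\alpha)\tau\varepsilon$. Since $\Phi\ge0$ and $\Phi_0\le\tau^2Q\varepsilon/2+2\varepsilon/\alpha=4\varepsilon/\alpha$, the claim follows. □

For $\kappa\ge2$, the midpoint of gradient descent and $\mathcal D$ thus has $\mathbb EH\le12\sqrt\kappa$. The dependence on the weight is sharp for $1/\kappa\le\alpha\le1/2$.

PROPOSITION 5.2. *Let $\mathcal G$ be gradient descent with step $1/L$ on $f(x)=\mu x^2/2$, with $x_0=1$ and $\varepsilon=\mu/4$. For every $\beta\in[0,1]$ and $\alpha\ge1/\kappa$, the blend has $\mathbb EH\ge\sqrt{\kappa/\alpha}/20$.*

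PROOF. Stop when $x\le1/\sqrt2$, which happens no later than $H$. Until then a gradient step moves $x$ by at most $1/\kappa$. Hence $0\le p-x\le t/\kappa$ at time $t$, and this also bounds the move made by $\mathcal D$.

The expected displacement in $n$ stopped steps is at most $n(1+\alpha n)/\kappa$. For $n=\lfloor\sqrt{\kappa/\alpha}/10\rfloor$ this is at most $0.11$. Markov's inequality gives $\mathbb P(H\le n)\le1/2$. □

## 6. RANDOM LOCAL SEARCH

Simulated annealing and the (1+1)–ES do not fit Definition 4. Their mean step saturates when the gradient is large, and their noise increases $U$ even when the parent gains nothing. The remedy is to separate the times at which the gradient is large. At those times the offspring has a constant probability of soon overtaking its parent.

From now on $f$ is as in Section 2, $0<\tau<1$, and

$$s=\frac1{300}\sqrt{\frac{\tau\varepsilon}L}. \tag{2}$$

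*Definition 5.* For a positive integer $N$, a local optimizer is *$N$-regular* if, at every $x$,

$$|\mathbb E\Delta|\le\frac{2s}N,\qquad\mathbb E|\Delta|^2\le\frac{s^2}{2N},\qquad\mathbb Ef(x')\le f(x)-\frac sN\Bigl(\frac g4-Ls\Bigr).$$

LEMMA 6.1. *Run an $N$-regular optimizer for $N$ steps from a point $x$ with $g\ge35Ls$. With probability at least $1/1800$, it stays within distance $150s$ of $x$ and ends with fitness at most $f(x)-sg/10$.*

PROOF. Let $x^j$ be the position after $j\le N$ steps. Then $x^j-x$ is a sum of conditional means, of total norm at most $2s$, and a martingale with second moment at most $s^2/2$. Thus $\mathbb E|x^j-x|^2\le9s^2$, and Doob's inequality gives $\mathbb E\max_j|x^j-x|^2\le12s^2$.

It follows that $\mathbb E|\nabla f(x^j)|\ge g-3Ls$. The descent $Y=f(x)-f(x^N)$ therefore satisfies

$$\mathbb EY\ge s(g-7Ls)/4\ge sg/5 .$$

Convexity gives $Y\le g|x^N-x|$, so $\mathbb EY_+^2\le9s^2g^2$. By the Cauchy–Schwarz inequality,

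$$sg/5\le sg/10+3sg\,\mathbb P(Y\ge sg/10)^{1/2}.$$

Hence $\mathbb P(Y\ge sg/10)\ge1/900$. The probability of leaving the ball is at most $12/150^2<1/1800$. □

*Definition 6.* Let $m=f(x)-\beta P$. A time $t<H$ is

- *ahead* if $m\le\tau P/2$;
- *steep* if it is not ahead and $sg\ge10m$;
- *flat* otherwise.

The numbers of such times are $n_A$, $n_S$ and $n_F$, so $H=n_A+n_S+n_F$.

Note that $f(x)-f(w)\ge m$. At ahead times, $P-f(x)\ge\tau\varepsilon/2$. At steep and flat times, $m>\tau\varepsilon/2\ge4Ls^2$. At steep times, it follows that $g\ge35Ls$.

LEMMA 6.2. *Blend an $N$-regular optimizer with $\mathcal D\langle1-\tau\rangle$, giving weight $1/(N+1)$ to the latter. Then $\mathbb E(n_A+n_S)\le CN/\tau$.*

PROOF. At an ahead time, Lemma 3.1 shows that $P$ falls in expectation by at least $\tau\varepsilon/(2(N+1))$. Its total decrease is at most $2\varepsilon$, so $\mathbb En_A\le4(N+1)/\tau$.

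Now let $t$ be steep. The next $N$ coins all select the local optimizer with probability at least $1/e$. Given this event, Lemma 6.1 shows that with probability at least $1/1800$,

$$f(x_{t+N})\le f(x_t)-sg/10\le f(x_t)-m=\beta P .$$

In that case either $t+N$ is ahead or $t<H\le t+N$. Summing over $t$ gives $\mathbb En_S\le1800e\,(\mathbb En_A+N)$. □

LEMMA 6.3. *Suppose $\mathbb E(n_A+n_S)\le CN/\tau$. Suppose also that a nonnegative process $\Phi$ has drift at most $-cs^2/N$ at flat times and at most $Cs^2/N$ at all other times before $H$. Then*

$$\mathbb EH\le CN\left(\frac{\Phi_0}{s^2}+\frac1\tau\right).$$

PROOF. Sum the drifts up to time $\min\{H,n\}$, use $\Phi\ge0$, and let $n\to\infty$. This gives $c\,\mathbb En_F\le N\Phi_0/s^2+C\,\mathbb E(n_A+n_S)$. □

## 7. SIMULATED ANNEALING

The mean of a Metropolis step is exactly a negatively weighted average of nearby gradients. This identity supplies a substitute for Definition 4, with an effective step size $\eta$ that depends on the current point.

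LEMMA 7.1. *Let $T\ge100L\sigma^2d$. A step of $\mathcal{SA}\langle\sigma,T\rangle$ satisfies*

$$|\mathbb E\Delta|\le\sigma,\qquad\mathbb E|\Delta|^2\le d\sigma^2,\qquad\mathbb Ef(x')\le f(x)-\sigma g/3+T .$$

*If $g>0$, there is a number $\eta=\eta(x)$ such that, for every $v\in\mathbb R^d$,*

$$\mathbb E|x'-v|^2\le|x-v|^2+2d\sigma^2-2\eta\bigl(f(x)-f(v)\bigr), \tag{3}$$

$$\frac{\sigma^2}{3(T+\sigma g)}\le\eta\le\frac{\sigma^2}T. \tag{4}$$

PROOF. Put $\delta=f(x+\xi)-f(x)$, and let $A=e^{-\delta_+/T}$ be the acceptance probability. Then $\mathbb E\Delta=\mathbb E[A\xi]$, and the first two bounds follow from $0\le A\le1$. Convexity and smoothness give

$$\langle\nabla f(x),\xi\rangle\le\delta\le\langle\nabla f(x),\xi\rangle+\tfrac L2|\xi|^2. \tag{5}$$

Since $\delta A\le\min\{\delta,0\}+T/e$, the expected change in fitness is at most $-\sigma g/\sqrt{2\pi}+L\sigma^2d/2+T/e$. This proves the third bound.

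The function $A$ is locally Lipschitz in $\xi$, and its gradient grows at most linearly. Gaussian integration by parts gives

$$\mathbb E\Delta=-\mathbb E\bigl[W\,\nabla f(x+\xi)\bigr],\qquad W=\frac{\sigma^2}T\,\mathbf 1_{\{\delta>0\}}\,e^{-\delta/T}.$$

Set $\eta=\mathbb EW$, which is at most $\sigma^2/T$. By Equation 1,

$$2\langle\mathbb E\Delta,x-v\rangle\le-2\eta\bigl(f(x)-f(v)\bigr)+\frac{\sigma^2}T\,L\sigma^2d .$$

The last term is at most $d\sigma^2$. Adding $\mathbb E|\Delta|^2$ proves Equation 3.

For the lower bound on $\eta$, put $a=\sigma g/T$ and $\theta=L\sigma^2/T\le1/(100d)$. Let $z$ be a standard Gaussian vector. Equation 5 gives

$$\frac{T\eta}{\sigma^2}\ge\mathbb E\bigl[\mathbf 1_{\{z_1>0\}}e^{-az_1-\theta|z|^2/2}\bigr]\ge\frac{(1+\theta)^{-d/2}}{\sqrt{2\pi}}\int_0^\infty e^{-at-t^2/2}\,dt .$$

The integral is at least $1/(1+a)$. Indeed, $\int_0^\infty(a+t)e^{-at-t^2/2}dt=1$, and the mean of $t$ under the normalized integrand is at most its value $\sqrt{2/\pi}$ at $a=0$. The prefactor is at least $e^{-1/200}/\sqrt{2\pi}>1/3$. □

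THEOREM 7.2. *Let $f$, $x_0$ and $Q$ be as in Section 2. Set*

$$N=100d,\qquad\tau=Q^{-1/2},\qquad\sigma=s/N,\qquad T=Ls^2/N,$$

*with $s$ as in Equation 2. Then the blend*

$$\frac N{N+1}\,\mathcal{SA}\langle\sigma,T\rangle+\frac1{N+1}\,\mathcal D\langle1-\tau\rangle$$

*has $\mathbb EH\le Cd\sqrt Q$. In particular, $\mathbb EH\le Cd\sqrt\kappa$ on every $L$-smooth, $\mu$-strongly convex function.*

PROOF. Here $T=100L\sigma^2d$, so Lemma 7.1 applies and shows that $\mathcal{SA}$ is $N$-regular.

Apply Equation 3 with $v=w$. Before time $H$, the drift of $U$ under $\mathcal{SA}$ is at most $s^2/(50N)-2\eta m$. The upper bound in Equation 4 always gives

$$-2\eta m\le\frac2{LN}\,(P-f(x))_+ .$$

At a flat time, $T+\sigma g=(Ls^2+sg)/N\le11m/N$. The lower bound in Equation 4 then gives

$$2\eta m\ge\frac{2\sigma^2N}{33}\ge\frac{s^2}{17N}.$$

Take $\Phi=U+2P/L$. By Lemma 3.1, a step of $\mathcal D$ lowers $\Phi$ by $(2/L)(P-f(x))_+$. The operators are selected with odds $N:1$, so the terms in $(P-f(x))_+$ cancel. The drift of $\Phi$ in the blend is at most

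$$\frac{s^2}{N+1}\left(\frac1{50}-\frac{\mathbf 1_{\rm flat}}{17}\right).$$

Finally, $\Phi_0\le\tau^2R^2+4\varepsilon/L=5\varepsilon/L\le Cs^2/\tau$. Lemmas 6.2 and 6.3 give $\mathbb EH\le CN/\tau$. □

Theorems 4.1 and 7.2 show that, for $d\ge C\log2\kappa$, a blend with constant parameters beats every isotropic annealer by a worst-case factor of order at least $\sqrt\kappa$. Restarts convert the halving bounds into convergence rates.

COROLLARY 7.3. *Let $f$ be $L$-smooth and $\mu$-strongly convex with $\kappa\ge2$. Suppose that $L$, $\mu$ and a bound $E_0$ on the initial error are known. Let $K\ge1$ be an integer and let $0<\gamma<1$.*

1. *With restarts, the annealing blend reaches error $2^{-K}E_0$ with probability at least $1-\gamma$ in $O(d\sqrt\kappa\,K\log(2K/\gamma))$ evaluations.*
2. *With restarts, the midpoint of gradient descent and $\mathcal D$ reaches expected error $2^{-K}E_0$ in $O(\sqrt\kappa\,K)$ steps.*

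PROOF. Let each run last twice its bound on $\mathbb EH$, rounded up, and restart from the best point found. By Markov's inequality, a run that starts with error at most $2\varepsilon$ succeeds with probability at least $1/2$.

For the first claim, use $\varepsilon=2^{-k}E_0$ in stage $k$, make $\lceil\log_2(2K/\gamma)\rceil$ runs per stage, and take a union bound.

For the second claim, the parameters do not depend on $\varepsilon$. Each run therefore halves the actual error with probability at least $1/2$ and never increases it. The expected error contracts by a factor of $3/4$ per run. □

The second rate has the optimal order, at high accuracy and in unrestricted dimension, among methods that move in the span of their observed gradients [17, Theorem 2.1.13]. For comparison, the best predetermined step-size schedules for gradient descent alone have a dependence of order $\kappa^{0.786\ldots}$ [2, 10].

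## 8. EVOLUTION STRATEGIES

A rank-based optimizer cannot observe the size of a fitness difference, so the upper bound in Equation 4 is no longer available. This section shows that blending still helps, and that a controlled weight recovers the square root up to a logarithm when $\kappa\le d^4$.

### 8.1 The Mean Step

LEMMA 8.1. *Consider a step of $\mathcal{ES}\langle\rho\rangle$. Put $\sigma=\rho/\sqrt d$ and $M=\mathbb E\Delta$. Then $|M|\le\sigma$, and the following statements hold.*

1. *If $\langle\nabla f(y),v\rangle\ge0$ whenever $|y-x|\le\rho$, then $\langle M,v\rangle\le0$.*
2. *If $g\ge4Ld\sigma$, then $\mathbb Ef(x')\le f(x)-\sigma g/4$.*
3. *If $f(x)-f(w)\ge m\ge L\rho^2$, then $\langle M,x-w\rangle\le0$. If also $g\ge4Ld\sigma$, then $\langle M,x-w\rangle\le-\sigma m/(16g)$.*

PROOF. The component of $\xi$ in any fixed direction has second moment $\sigma^2$, so $|M|\le\sigma$.

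For the first statement, assume $v\ne0$. Pair each $\xi$ satisfying $\langle\xi,v\rangle>0$ with its reflection $\xi^*$ in $v^\perp$. The hypothesis gives $f(x+\xi^*)\le f(x+\xi)$. So $\xi^*$ is accepted whenever $\xi$ is, and each pair makes a nonpositive contribution.

For the second, let $e=\nabla f(x)/g$. Representing the direction of $\xi$ by a Gaussian vector shows that $\mathbb E\langle-e,\xi\rangle_+\ge\sigma/\sqrt{2\pi}$. By Equation 5, the expected descent is at least $\sigma g/\sqrt{2\pi}-L\rho^2/2\ge\sigma g/4$. By convexity, this also gives $\langle M,e\rangle\le-\sigma/4$.

For the third, Equation 1 gives $\langle\nabla f(y),x-w\rangle\ge m/2$ on the ball, so the first statement applies. If $g\ge4Ld\sigma$, then $|\nabla f(y)|\le2g$ on the ball. The first statement then also applies to $v=x-w-\frac m{4g}e$, giving $\langle M,x-w\rangle\le\frac m{4g}\langle M,e\rangle\le-\sigma m/(16g)$. □

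An elitist search stalls when its mutations are too long, so several lengths are mixed. Let $J=\lceil\log_2Q\rceil$, let $N\ge320dJ$ be an integer, and define

$$\sigma_j=2^{-j}\,\frac{Js}N,\qquad\mathcal E=\frac1J\sum_{j=0}^{J-1}\mathcal{ES}\langle\sqrt d\,\sigma_j\rangle .$$

Note that $d\sigma_0\le s/320$. The optimizer $\mathcal E$ is an isotropic annealer, so Theorem 4.1 applies to it.

LEMMA 8.2. *The optimizer $\mathcal E$ is $N$-regular. Under $\mathcal E$, the drift of $U$ is at most*

$$-\frac{s^2}{160N}\ \text{ at flat times},\qquad\frac{s^2}{160N}\ \text{ at steep times},\qquad\frac{s^2}{160N}+\frac{4s\sqrt U}N\ \text{ at ahead times}.$$

PROOF. Summing geometric series gives

$$|\mathbb E\Delta|\le\frac{2\sigma_0}J=\frac{2s}N,\qquad\mathbb E|\Delta|^2\le\frac{2d\sigma_0^2}J\le\frac{s^2}{160N}.$$

No component increases $f$. Lemma 8.1 for $j=0$ therefore bounds the expected descent below by $(\sigma_0/J)(g/4-Ld\sigma_0)$. This proves regularity.

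The drift of $U$ is $2\langle\mathbb E\Delta,x-w\rangle+\mathbb E|\Delta|^2$. The bound at ahead times follows from the Cauchy–Schwarz inequality. At other times $m\ge4Ls^2$, so by Lemma 8.1 every component makes a nonpositive contribution to the inner product. This proves the bound at steep times.

Now take a flat time. The segment from $0$ to $x$ reaches level $\varepsilon$ within distance $R$, so convexity gives $g\ge\varepsilon/R=LR/Q$. Since $\sigma_{J-1}\le2\sigma_0/Q$ and $s\le R$, some index $j$ satisfies $g\ge4Ld\sigma_j$. Choose the smallest such index.

If $j=0$, flatness gives $\sigma_jm/g\ge\sigma_0s/10$. If $j>0$, minimality gives

$$\frac{\sigma_jm}g>\frac m{8Ld}\ge\frac{s^2}{2d}\ge\frac{\sigma_0s}{10}.$$

In both cases Lemma 8.1 yields $2\langle\mathbb E\Delta,x-w\rangle\le-\sigma_0s/(80J)=-s^2/(80N)$. □

### 8.2 A Fixed Weight

THEOREM 8.3. *In the setting of Section 2, take $N=320dJ$ and $\tau=Q^{-1/3}$. The blend $\frac N{N+1}\mathcal E+\frac1{N+1}\mathcal D\langle1-\tau\rangle$ uses only fitness comparisons and has $\mathbb EH\le Cd\,Q^{2/3}\log Q$.*

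PROOF. Put $r=8s/\tau$ and $\Phi=(U+r^2)P/\varepsilon$. Before time $H$, the factor $P/\varepsilon$ lies in $(1,2]$.

A step of $\mathcal D$ never increases $\Phi$. At an ahead time it lowers $\Phi$ by at least $\tau(U+r^2)/2$. The term in $\sqrt U$ from Lemma 8.2 contributes at most

$$\frac{8s\sqrt U}N=\frac{\tau r\sqrt U}N\le\frac{\tau(U+r^2)}{2N}$$

to the drift of $\Phi$ under $\mathcal E$. With odds $N:1$, the decrease under $\mathcal D$ absorbs this contribution. So $\Phi$ satisfies the drift conditions of Lemma 6.3, and Lemma 6.2 supplies the remaining hypothesis. Since $\Phi_0/s^2\le C(\tau Q+\tau^{-2})\le CQ^{2/3}$, the result follows. □

### 8.3 A Controlled Weight

The exponent $2/3$ comes from mutating an offspring that is already far ahead of its parent. A controlled weight shortens these periods.

*Definition 7.* The *anchor* of the offspring is the most recent position $a$, at or after its birth, with $f(a)\ge P$. The initial offspring is regarded as born at time $0$. The offspring is *anchored* if it has an anchor and $|x-a|\le300s$.

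An offspring that is no fitter than its parent is its own anchor. An offspring born fitter than its parent has no anchor.

THEOREM 8.4. *In the setting of Section 2, take $\tau=Q^{-1/2}$ and $N=\max\{320dJ,\lceil Q^{1/4}\rceil\}$. Combine $\mathcal E$ and $\mathcal D\langle1-\tau\rangle$ with odds $N:1$ when the offspring is anchored and $N\sqrt\tau:1$ otherwise. This optimizer accesses $f$ only through comparisons, and*

$$\mathbb EH\le C\bigl(d\sqrt Q\log Q+Q^{3/4}\bigr).$$

PROOF. At every step, $\mathcal E$ has probability at least $1/2$ and $\mathcal D$ has probability at least $1/(N+1)$.

First consider the counts. The bound on $\mathbb En_A$ in Lemma 6.2 is unchanged.

At a steep time with $f(x)\ge P$, generate the next $N$ local moves in advance, independently of the coins. On the event in Lemma 6.1, every position is within $300s$ of its anchor. The odds then remain $N:1$ throughout, so the proof of Lemma 6.2 bounds the expected number of these times by $CN/\tau$.

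At a steep time with $f(x)<P$, the nonincreasing quantity $\min\{P,f(x)\}$ falls in expectation by at least

$$\frac s{2N}\Bigl(\frac g4-Ls\Bigr)\ge\frac{sg}{10N}\ge\frac{\tau\varepsilon}{2N}.$$

There are therefore at most $4N/\tau$ such times in expectation. Hence $\mathbb E(n_A+n_S)\le CN/\tau$.

Next put $r=8s/\sqrt\tau$ and $\Phi=(U+r^2)P/\varepsilon$. Lemma 8.2 gives the required drift at flat and steep times. There are two kinds of ahead times.

If the offspring is not anchored, the term in $\sqrt U$ contributes at most $8s\sqrt U/N\le\sqrt\tau\,(U+r^2)/(2N)$ under $\mathcal E$. With odds $N\sqrt\tau:1$, this is absorbed by the decrease $\tau(U+r^2)/2$ under $\mathcal D$.

If the offspring is anchored at $a$, every point $y$ in the largest mutation ball satisfies $|y-a|\le301s$. Equations 1 and 2 give

$$\langle\nabla f(y),a-w\rangle\ge\tau\varepsilon-\tfrac L2(301s)^2\ge0 .$$

By Lemma 8.1, $\langle\mathbb E\Delta,a-w\rangle\le0$. Thus $\langle\mathbb E\Delta,x-w\rangle\le300s\,|\mathbb E\Delta|\le600s^2/N$, and the drift of $\Phi$ is at most $Cs^2/N$.

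Lemma 6.3 now applies with $\Phi_0/s^2\le C(\tau Q+1/\tau)\le C\sqrt Q$. It gives $\mathbb EH\le CN\sqrt Q$. □

Both optimizers in this section are unchanged when $f$ is composed with a strictly increasing function, so their guarantees extend to all such objectives. The staged restarts of Corollary 7.3 apply to them as well.

## 9. DISCUSSION AND FUTURE WORK

The speed-up depends on the shared history. Running the two components separately and keeping the better result would leave the bound of Theorem 4.1 in force. In the blend, local search steers the difference vector while repairing an unsuccessful offspring, and the differential operator reuses that vector in later generations.

The results have several limits. The absolute constants are large and have not been optimized. The parameters depend on problem constants, and a proof for self-adaptive mutation strengths remains to be found. The operator $\mathcal D$ retains only the difference vector of differential evolution, so nothing is claimed for the full algorithm of [20]. Theorem 4.1 does not cover methods that adapt a covariance matrix or jump back to earlier points.

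Two questions are left open. The first is whether a fixed weight can achieve the exponent $1/2$ for the (1+1)–ES; no matching lower bound for the exponent $2/3$ is proved here. The second is whether acceleration survives when difference vectors are drawn at random from a large population.

## 10. CONCLUSION

On smooth, strongly convex objectives, the interior of a segment in optimizer space can have a better worst-case complexity exponent than either endpoint. With suitable parameters, a fixed blend of simulated annealing and differential mutation attains the square-root dependence on the condition number associated with accelerated gradient methods. This confirms, on a standard problem class, the suggestion of [15] that convex combination can improve known optimizers.
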